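\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\triangleq}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\tD}{\widetilde{\Delta}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}

\title{A Short Analysis of Stochastic Variance Reduction\\ for Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy evaluation with linear features on a fixed dataset is a quadratic
saddle-point problem that need not be strongly convex in its primal variables.
Du, Chen, Li, Xiao and Zhou (2017) showed that a batch gradient method, SVRG and
SAGA nevertheless solve it at a linear rate. Their proof diagonalizes a
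nonsymmetric matrix and estimates its eigenvalues and eigenvectors. We obtain
all three convergence rates, with the original step sizes and constants, from one
inequality for an explicit quadratic form. The inequality uses only
Cauchy--Schwarz and the completion of a square. The same argument removes the
factor $\kappa(\hC)$, the condition number of the feature covariance, that
multiplies the smoothness term in the SVRG and SAGA complexity bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many reinforcement-learning methods must estimate the value function of a policy
from stored transitions. With linear function approximation, a standard estimate
is the minimizer of the empirical mean squared projected Bellman error (MSPBE).
\citet{du2017} wrote this minimization as a finite-sum saddle-point problem and
analyzed three algorithms for it: a primal-dual batch gradient method (PDBG),
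and versions of SVRG \citep{johnson2013} and SAGA \citep{defazio2014}. Their
main result, Theorems~1--3 of that paper, is that all three converge linearly
without the primal strong convexity required by \citet{balamurugan2016}.

The difficulty is that the error is driven by a nonsymmetric matrix $G$ whose
symmetric part may be singular, so a gradient step can increase the Euclidean
error however short the step is. \citet{du2017} therefore pass to an eigenbasis
of $G$. This takes a cited criterion for diagonalizability, a cited theorem on
eigenvectors, a spectral analysis of an auxiliary matrix to control the
eigenbasis, and a second spectral analysis for $G$ itself. Later work on these
algorithms inherits the same machinery \citep{peng2020}.

In this paper we add one cross term to the squared error. A single lower bound
on the decrease of this potential (Lemma~\ref{lem:key}) replaces the whole
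spectral analysis, and each theorem follows from it in a few lines. No outside
result is needed.

Cross terms are a classical device, familiar from hypocoercivity
\citep{villani2009} and applied to primal-dual dynamics by \citet{qu2019} and
\citet{an2025}. The closest earlier proofs are the following.
\begin{itemize}
\item \citet{duhu2019} handle nonquadratic problems by tracking the distance
from the dual variable to its best response. We borrow the use of the
best-response map from them; expanding their SVRG potential gives a cross term
of the same shape as ours. Their batch rate is weaker than the one sought here,
their SVRG parameters are unspecified polynomials in the theorem statement, and
they do not treat SAGA.
\item \citet[Appendix~D.1]{dirren2025} give a short proof for the batch method by
showing that the gradient operator is strongly monotone and Lipschitz in a
weighted norm. We share this viewpoint. Those two properties alone, however,
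give an iteration count quadratic in the ratio of their constants. Our
inequality also gives cocoercivity, which allows the long steps and the linear
dependence in the theorem of \citet{du2017}.
\item \citet{alghunaim2020} give a short proof for the batch method on
equality-constrained problems, which corresponds to the unregularized case here.
Their step sizes and rate depend on the singular values of the coupling matrix,
rather than on the Hessian of the MSPBE.
\end{itemize}
Our treatment of the gradient noise is the standard one for SVRG and SAGA, as in
\citet{balamurugan2016} and \citet{du2017}. The contribution is
Lemma~\ref{lem:key}, whose absolute constants are good enough to give the three
theorems at full strength.

\section{Preliminaries}
\label{sec:pre}

\subsection{The saddle-point problem}

For $t=1,\dots,n$, the dataset provides a reward $r_t$ and the feature vectors
$\phi_t,\phi_t'\in\R^d$ of a state and its successor. With discount factor
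$\gamma$, put
\[
A_t\defeq\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad
b_t\defeq r_t\phi_t,\qquad C_t\defeq\phi_t\phi_t^\top,
\]
and let $\hA,\hb,\hC$ be their averages over $t$. We write $\|\cdot\|$ for the
Euclidean and spectral norms, $\langle a,b\rangle_P=a^\top Pb$, and
$\|a\|_P^2=a^\top Pa$.

\begin{asmp}\label{asmp}
$\hA$ is nonsingular and $\hC$ is positive definite.
\end{asmp}

For $\rho\ge0$, minimizing the regularized empirical MSPBE
$\frac12\|\hA\theta-\hb\|^2_{\hC^{-1}}+\frac\rho2\|\theta\|^2$ amounts to solving
\[
\min_\theta\max_w\ \frac\rho2\|\theta\|^2+w^\top(\hb-\hA\theta)-\frac12\|w\|_{\hC}^2 .
\]
The primal gradient and the negated dual gradient form the operator
\[
B\defeq\frac1n\sum_{t=1}^nB_t,\qquad
B_t(\theta,w)\defeq
\begin{bmatrix}\rho\theta-A_t^\top w\\ A_t\theta-b_t+C_tw\end{bmatrix}.
\]
Evaluating one $B_t$ takes $O(d)$ operations. The rates depend on
\[
S\defeq\rho I+\hA^\top\hC^{-1}\hA,\qquad
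\mu\defeq\lambda_{\min}(S),\qquad L\defeq\lambda_{\max}(S),\qquad
\kappa\defeq\frac{\lambda_{\max}(\hC)}{\lambda_{\min}(\hC)}.
\]
The last three are $\mu_\rho$, $L_\rho$ and $\kappa(\hC)$ in \citet{du2017}.
Since $\mu>0$, eliminating $w$ shows that $B$ has exactly one zero, the saddle
point $(\theta_\star,w_\star)$.

\subsection{Step sizes and the scaled error}

Each algorithm repeats the update
\begin{equation}\label{eq:update}
\begin{bmatrix}\theta\\ w\end{bmatrix}\leftarrow
\begin{bmatrix}\theta\\ w\end{bmatrix}-
\begin{bmatrix}\sigma_\theta I&0\\0&\sigma_wI\end{bmatrix}g
\end{equation}
with its own direction $g$. Throughout, we use the step-size ratio common to the
three theorems of \citet{du2017}:
\[
\sigma_\theta=\sigma>0,\qquad\sigma_w=\beta\sigma,\qquad
\beta\defeq 8L/\lambda_{\min}(\hC).
\]
We also keep their scaling and their smoothness parameter $L_G$:
\[
\Delta\defeq\begin{bmatrix}\theta-\theta_\star\\ (w-w_\star)/\sqrt\beta\end{bmatrix},
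\qquad
G_t\defeq\begin{bmatrix}\rho I&-\sqrt\beta A_t^\top\\ \sqrt\beta A_t&\beta C_t\end{bmatrix},
\qquad
L_G^2\defeq\Bigl\|\frac1n\sum_{t=1}^nG_t^\top G_t\Bigr\|,
\]
and $G\defeq\frac1n\sum_tG_t$. Their error measure
$\Omega(\theta-\theta_\star,w-w_\star)$ is exactly $\|\Delta\|$. In these
coordinates, \eqref{eq:update} subtracts $\sigma\,\mathrm{diag}(I,\sqrt\beta I)\,g$
from $\Delta$, and
\begin{equation}\label{eq:scale}
\mathrm{diag}(I,\sqrt\beta I)\bigl(B_t(\theta,w)-B_t(\theta_\star,w_\star)\bigr)=G_t\Delta .
\end{equation}

\section{The Primal-Dual Batch Gradient Method}
\label{sec:batch}

PDBG takes $g=B(\theta,w)$. Let $\Delta_m$ be its error after $m$ steps.
Appendix~\ref{app:pdbg} proves the following.

\begin{thm}[PDBG]\label{thm:pdbg}
Under Assumption~\ref{asmp}, if $\sigma\le\frac1{9\kappa L}$, then
\[
\|\Delta_m\|^2\le\frac95\Bigl(1-\frac{2\sigma\mu}{45}\Bigr)^m\|\Delta_0\|^2 .
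\]
In particular, with $\sigma_\theta=\frac1{9\kappa L}$ and
$\sigma_w=\frac8{9\lambda_{\max}(\hC)}$, we have
$\|\theta-\theta_\star\|^2+\|w-w_\star\|^2\le\epsilon^2$ after
$O\bigl(\kappa\frac L\mu\log\frac1\epsilon\bigr)$ iterations.
\end{thm}

As in \citet{du2017}, complexity bounds suppress the initial error inside the
logarithm, and in Theorem~\ref{thm:pdbg} also the scale factor $\beta$.

\section{Stochastic Variance Reduction Methods}
\label{sec:vr}

\subsection{SVRG and SAGA}

Both methods attach a reference point $(\tilde\theta_i,\tilde w_i)$ to each
sample $i$, initially the starting point. A step draws $t$ uniformly from
$\{1,\dots,n\}$, independently of the past, and applies \eqref{eq:update} with
\begin{equation}\label{eq:direction}
g=B_t(\theta,w)-B_t(\tilde\theta_t,\tilde w_t)
+\frac1n\sum_{i=1}^nB_i(\tilde\theta_i,\tilde w_i).
\end{equation}
SVRG runs in epochs of $N$ steps and moves all reference points to the current
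iterate at the start of each epoch. An epoch costs $O((n+N)d)$ operations.
SAGA instead ends each step by moving the $t$-th reference point to the iterate
from which that step was taken. It stores the reference gradients and their
average, so a step costs $O(d)$ after an $O(nd)$ initialization.

\subsection{Convergence rates}

The next two theorems are established in Appendices~\ref{app:svrg}
and~\ref{app:saga}. The index $m$ counts epochs for SVRG and steps for SAGA.

\begin{thm}[SVRG]\label{thm:svrg}
Under Assumption~\ref{asmp}, if $\sigma\le\frac{\mu}{48L_G^2}$ and
$N\ge\frac{17}{16\sigma\mu}$, then
\[
\E\|\Delta_m\|^2\le\Bigl(\frac45\Bigr)^m\|\Delta_0\|^2 .
\]
In particular, for any $k\ge1$, the choice $\sigma=\frac\mu{48kL_G^2}$,
$N=\lceil51kL_G^2/\mu^2\rceil$ reaches $\E\|\Delta_m\|\le\epsilon$ at total cost
\begin{equation}\label{eq:cost}
O\Bigl(\Bigl(n+\frac{kL_G^2}{\mu^2}\Bigr)d\,\log\frac1\epsilon\Bigr).
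\end{equation}
\end{thm}

\begin{thm}[SAGA]\label{thm:saga}
Under Assumption~\ref{asmp}, if
$\sigma\le\min\bigl\{\frac\mu{24L_G^2},\frac1{3n\mu}\bigr\}$, then
\[
\E\|\Delta_m\|^2\le2\Bigl(1-\frac{\sigma\mu}3\Bigr)^m\|\Delta_0\|^2 .
\]
In particular, for any $k\ge1$, the choice $\sigma=\frac\mu{3(8kL_G^2+n\mu^2)}$
reaches $\E\|\Delta_m\|\le\epsilon$ at total cost \eqref{eq:cost}.
\end{thm}

\section{Comparison with the Original Statements}
\label{sec:compare}

Theorem~\ref{thm:pdbg} contains Theorem~1 of \citet{du2017}. Their Theorem~2
takes $\sigma=\mu/(48\kappa L_G^2)$ and $N=51\kappa^2L_G^2/\mu^2$, so that
$\sigma\mu N=17\kappa/16$ and Theorem~\ref{thm:svrg} applies. Their Theorem~3
takes the step size of Theorem~\ref{thm:saga} with $k=\kappa^2$, and its rate is
$\sigma\mu/3$. Both of their convergence inequalities therefore hold exactly as
printed, in the norm $\Omega$. (The original appendices work with the norm of
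the eigenbasis, and converting to $\Omega^2$ with their estimates costs a factor
$8\kappa$.)

Their complexity bound for SVRG and SAGA is \eqref{eq:cost} with $k=\kappa$.
The choice $k=1$ improves it.

The $\kappa^2$ in their epoch length and SAGA step size appears to be a misprint
for $\kappa$, since both are derived from a bound of $8\kappa$ on the squared
condition number of the eigenbasis. Their complexity bound needs this correction,
as the remark in Appendix~\ref{app:saga} shows. Our theorems cover both readings.

\section{Extensions}

The convergence proofs use nothing about $A_t$, $b_t$ and $C_t$ beyond
Assumption~\ref{asmp}. They therefore cover the off-policy and eligibility-trace
variants in \citet[Section~7]{du2017}. In those variants $A_t$ and $C_t$ are
still outer products, so the operation counts carry over too.

\section{Conclusions}

Linear convergence of PDBG, SVRG and SAGA for policy evaluation follows from one
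elementary inequality. The potential behind it is within a constant factor of the
squared error $\|\Delta\|^2$, whatever the data. This is why the factor $\kappa$
previously paid for changing to an eigenbasis does not arise.

\appendix

\section{A potential function for $G$}
\label{app:potential}

Put $D\defeq\beta\hC$ and $M\defeq\beta^{-1/2}\hC^{-1}\hA$. Then
\begin{equation}\label{eq:structure}
G=\begin{bmatrix}\rho I&-M^\top D\\ DM&D\end{bmatrix},\qquad
S=\rho I+M^\top DM,\qquad 8LI\preceq D\preceq8\kappa LI .
\end{equation}
For $\Delta=(x,y)$, the best dual response to $x$ is $y=-Mx$. Our potential is
\[
V(\Delta)\defeq\|\Delta\|^2+\tfrac85\,y^\top Mx=\Delta^\top H\Delta,
\qquad
H\defeq\begin{bmatrix}I&\frac45M^\top\\[2pt] \frac45M&I\end{bmatrix}.
\]

\begin{lem}\label{lem:key}
For every $\Delta\in\R^{2d}$,
\begin{gather}
\tfrac57\|\Delta\|^2\le V(\Delta)\le\tfrac97\|\Delta\|^2,\label{eq:equiv}\\
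\Delta^\top HG\Delta\ \ge\ \frac35\max\Bigl\{\mu\|\Delta\|^2,\
\frac{\|G\Delta\|^2}{8\kappa L}\Bigr\}.\label{eq:key}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{eq:structure}, $8L\|Mx\|^2\le\|Mx\|_D^2\le L\|x\|^2$ for all $x$, so
$\|M\|^2\le\frac18$. Hence $\|H-I\|=\frac45\|M\|\le\frac{\sqrt2}5<\frac27$,
which gives \eqref{eq:equiv}.

Write $G\Delta=(p,Dz)$, where $p=\rho x-M^\top Dy$ and $z=Mx+y$. Let
$q\defeq\Delta^\top G\Delta=\rho\|x\|^2+\|y\|_D^2$. Then
\begin{equation}\label{eq:expand}
\Delta^\top HG\Delta=q+\tfrac45\,y^\top Mp+\tfrac45\langle Mx,z\rangle_D .
\end{equation}
By Cauchy--Schwarz,
\[
\|p\|^2=\rho\,p^\top x-\langle Mp,y\rangle_D\le\sqrt{p^\top Sp}\,\sqrt q
\le\|p\|\sqrt{Lq}.
\]
Thus $\|p\|^2\le Lq$. Also $\|y\|^2\le q/(8L)$, so $|y^\top Mp|\le q/8$.
Next let $\xi$ be \emph{either} $Mx$ or $z$. These two vectors differ by $y$, so
\[
\langle Mx,z\rangle_D=\|\xi\|_D^2\pm\langle\xi,y\rangle_D
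\ge\tfrac34\|\xi\|_D^2-\|y\|_D^2 .
\]
Substituting both estimates in \eqref{eq:expand} gives
\[
\Delta^\top HG\Delta\ \ge\ \tfrac1{10}q+\tfrac45\rho\|x\|^2+\tfrac35\|\xi\|_D^2 .
\]
For $\xi=Mx$, the right side is at least
$\frac45L\|y\|^2+\frac35x^\top Sx\ge\frac35\mu\|\Delta\|^2$.
For $\xi=z$, it is at least
$\frac{\|p\|^2}{10L}+\frac35\cdot\frac{\|Dz\|^2}{8\kappa L}
\ge\frac35\cdot\frac{\|G\Delta\|^2}{8\kappa L}$.
\end{proof}

\section{Linear convergence of PDBG}
\label{app:pdbg}

\begin{proof}[Proof of Theorem~\ref{thm:pdbg}]
By \eqref{eq:scale} and $B(\theta_\star,w_\star)=0$, a step maps $\Delta$ to
$\Delta^+=\Delta-\sigma G\Delta$. Lemma~\ref{lem:key} and
$\sigma\le1/(9\kappa L)$ give
$\sigma V(G\Delta)\le\|G\Delta\|^2/(7\kappa L)\le\frac{40}{21}\Delta^\top HG\Delta$.
The lemma also gives $\Delta^\top HG\Delta\ge\frac7{15}\mu V(\Delta)$. Therefore
\[
V(\Delta^+)=V(\Delta)-2\sigma\Delta^\top HG\Delta+\sigma^2V(G\Delta)
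\le V(\Delta)-\tfrac2{21}\sigma\Delta^\top HG\Delta
\le\bigl(1-\tfrac2{45}\sigma\mu\bigr)V(\Delta).
\]
Iterate and apply \eqref{eq:equiv}. The iteration count follows because
$\|\theta-\theta_\star\|^2+\|w-w_\star\|^2\le\max\{1,\beta\}\|\Delta\|^2$.
\end{proof}

\section{Analysis of SVRG}
\label{app:svrg}

We begin with a one-step bound that serves both stochastic methods. Let $\tD_i$
be the scaled error of the $i$-th reference point, and put
$R\defeq\frac1n\sum_i\|G_i\tD_i\|^2$. By \eqref{eq:scale} and
\eqref{eq:direction}, a step is $\Delta^+=\Delta-\sigma v$ with
\[
v=G_t\Delta-\Bigl(G_t\tD_t-\frac1n\sum_{i=1}^nG_i\tD_i\Bigr).
\]
Let $\E_t$ denote expectation over the index $t$ given the past. The bracket has
mean zero and second moment at most $R$. Hence $\E_tv=G\Delta$ and
$\E_t\|v\|^2\le2L_G^2\|\Delta\|^2+2R$. Expanding $V(\Delta-\sigma v)$ and using
Lemma~\ref{lem:key}, with $2\cdot\frac97\le3$, we get
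\begin{equation}\label{eq:step}
\E_tV(\Delta^+)\le V(\Delta)-\tfrac65\sigma\mu\|\Delta\|^2
+3\sigma^2\bigl(L_G^2\|\Delta\|^2+R\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:svrg}]
Condition on the error $\tD$ at the start of an epoch. During the epoch,
$R\le L_G^2\|\tD\|^2$. Since $3\sigma L_G^2\le\mu/16$ and
$\frac79(\frac65-\frac1{16})\ge\frac78$, inequalities \eqref{eq:step} and
\eqref{eq:equiv} give
\[
\E_tV(\Delta^+)\le a\,V(\Delta)+(1-a)\tfrac1{14}\|\tD\|^2,
\qquad a\defeq1-\tfrac78\sigma\mu .
\]
Here $a>0$, because $L_G\ge\|G\|\ge\|D\|\ge\mu$ implies $\sigma\mu\le\frac1{48}$.
Moreover $a^N\le e^{-119/128}<\frac25$. So the error $\Delta'$ at the end of the
epoch satisfies
\[
\E\|\Delta'\|^2\le\tfrac75\Bigl(\tfrac97a^N+\tfrac1{14}(1-a^N)\Bigr)\|\tD\|^2
=\frac{1+17a^N}{10}\|\tD\|^2\le\tfrac45\|\tD\|^2 .
\]
Iterating over epochs proves the rate. As
$(\E\|\Delta_m\|)^2\le\E\|\Delta_m\|^2$, it suffices to run
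$O(\log\frac1\epsilon)$ epochs, which gives \eqref{eq:cost}.
\end{proof}

\section{Analysis of SAGA}
\label{app:saga}

\begin{proof}[Proof of Theorem~\ref{thm:saga}]
A step replaces each $\tD_i$ by $\Delta$ with probability $1/n$, so
$\E_tR^+\le(1-\frac1n)R+\frac1nL_G^2\|\Delta\|^2$. Let
$T\defeq V(\Delta)+4n\sigma^2R$. Together with \eqref{eq:step}, this gives
\[
\E_tT^+\le T-\bigl(\tfrac65\sigma\mu-7\sigma^2L_G^2\bigr)\|\Delta\|^2-\sigma^2R .
\]
Since $\sigma L_G^2\le\mu/24$, the first subtracted term is at least
$\frac37\sigma\mu\|\Delta\|^2\ge\frac{\sigma\mu}3V(\Delta)$. Since
$n\sigma\mu\le\frac13$, the second is at least $\frac{\sigma\mu}3\cdot4n\sigma^2R$.
Thus $\E_tT^+\le(1-\frac{\sigma\mu}3)T$.

Multiplying the two bounds on $\sigma$ gives $4n\sigma^2L_G^2\le\frac1{18}$.
Initially $R\le L_G^2\|\Delta_0\|^2$, so
$T_0\le(\frac97+\frac1{18})\|\Delta_0\|^2\le\frac{10}7\|\Delta_0\|^2$. Hence
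\[
\E\|\Delta_m\|^2\le\tfrac75\,\E T_m\le2\bigl(1-\tfrac{\sigma\mu}3\bigr)^m\|\Delta_0\|^2 .
\]
For the stated step size, $3/(\sigma\mu)=9(n+8kL_G^2/\mu^2)$, which gives
\eqref{eq:cost}.
\end{proof}

\paragraph{Remark.}
This remark only justifies the correction noted in Section~\ref{sec:compare};
the proofs above do not use it. With $N=51\kappa^2L_G^2/\mu^2$, a single SVRG
epoch already takes order $\kappa^2L_G^2/\mu^2$ steps. For SAGA with
$k=\kappa^2$, start from $\Delta_0=(x,-Mx)\neq0$ with $Sx=\mu x$, so that
$G\Delta_0=(\mu x,0)$. Unbiasedness gives
\[
\Delta_0-\E\Delta_m=\sigma\sum_{j=0}^{m-1}(I-\sigma G)^jG\Delta_0 .
\]
Since $L_G\ge\|D\|=8\kappa L$, Theorem~\ref{thm:pdbg} applies to this $\sigma$ and
shows $\|(I-\sigma G)^j\|\le\frac32$. Thus
$\E\|\Delta_m\|\ge(1-\frac32m\sigma\mu)\|\Delta_0\|$, and halving the error takes
at least $1/(3\sigma\mu)\ge8\kappa^2L_G^2/\mu^2$ steps. Finally, $\kappa$ can be
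arbitrarily large with $n=d=2$: take $\gamma=0$ and two orthogonal features of
very different lengths. So neither step count is $O(n+\kappa L_G^2/\mu^2)$.

\end{document}
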